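\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{Learning with tree tensor networks in polynomial time:\\ optimal risk bounds and model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the risk that a polynomial-time estimator can guarantee on a tree tensor network in bounded least-squares regression. The number of parameters, which governs empirical risk minimization, has to be replaced by
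$K=\max_S\rho_S\sqrt{N_S}$.
The maximum runs over the connected parts $S$ of the network, $N_S$ is the product of the dimensions leaving $S$, and $\rho_S$ is the smallest rank inside $S$. We construct one polynomial-time estimator that satisfies an oracle inequality with penalty $K/n$ over all dimension trees and all ranks, up to a subpolynomial factor. It needs no incoherence or spectral gap, and the target may lie outside every model. We prove a matching lower bound, model by model, for every tree of bounded size and for growing trees outside one boundary regime. The lower bound is unconditional for estimators of low polynomial degree, and holds for all polynomial-time estimators under the noisy XOR conjecture. We deduce the optimal polynomial-time rates on the approximation classes of tensorized functions. For full networks, the effective smoothness is the harmonic mean of the linear approximation exponent and the network approximation exponent. For sparse networks, there is a range of exponents where linear projection cannot be improved.
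\end{abstract}

\section{Introduction}

Consider the estimation of a regression function $f^\star(x)=\E(Y\mid X=x)$ from $n$ independent copies of $(X,Y)$. The input $X$ has a known product distribution $\mu$, and the output is scaled so that $|Y|\le1$. The quality of a predictor $f$ is its excess risk
\[
\Ec(f)=\|f-f^\star\|^2,
\]
where $\|\cdot\|$ is the norm of $L^2_\mu$. A model class $M_m$ has approximation error $\Ec_m=\inf_{f\in M_m}\Ec(f)$. Model selection seeks to balance this error against the cost of estimation in $M_m$.

Here the model classes are tree tensor networks \cite{Hackbusch}, so a model $m$ consists of a feature space, a dimension tree and a tuple of ranks. Michel and Nouy \cite{MN} proved that penalized empirical risk minimization over networks with bounded parameters satisfies, up to logarithms,
\begin{equation}\label{eq:MN}
\E\,\Ec(\hat f)\lesssim\inf_m\Big\{\Ec_m+\frac{C_m}{n}\Big\},
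\end{equation}
where $C_m$ is the number of parameters. For clipped networks with unbounded parameters, an estimation error of the same order follows from the pseudo-dimension bound of \cite{KR} and \cite[Chapter 11]{GKKW}. After tensorization, these networks approximate the classical smoothness classes, and also functions with no classical smoothness \cite{AN}. Thus \eqref{eq:MN} promises good rates far beyond the reach of splines and wavelets.

No efficient way of computing the estimator in \eqref{eq:MN} is known. Each model leads to a nonconvex problem, and there are too many trees and ranks to visit. The experiments in \cite{MN} rely on the heuristic exploration of \cite{GNC}. This leaves open how much of \eqref{eq:MN} an efficient procedure can achieve.

Our main contribution is an answer to this question. We attach to each model an explicit number $K_m$, its \emph{computational dimension}, and prove the following.
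\begin{enumerate}
\item A single polynomial-time estimator satisfies \eqref{eq:MN} with $K_m$ in place of $C_m$, over all trees and ranks (Theorem~\ref{th:oracle}). The loss is logarithmic for a bounded number of variables, and $n^{o(1)}$ in general.
\item The term $K_m/n$ cannot be lowered by a power of $n$, even if the model is known and contains $f^\star$ (Theorem~\ref{th:lower}). For polynomial-time estimators, this rests on the noisy XOR conjecture.
\item Suppose that $f^\star$ is approximated at rate $c^{-\alpha}$ by full networks with $c$ parameters, and at rate $c^{-s}$, $s<\alpha$, by step functions on $c$ equal cells. The best polynomial-time rate, in the same sense, is $n^{-2\beta/(2\beta+1)}$ with
\[
\frac1\beta=\frac12\Big(\frac1\alpha+\frac1s\Big),
\]
whether the tree is fixed or free. We also find the rate for sparse networks (Theorem~\ref{th:rates}).
\end{enumerate}
The first two results meet for a simple reason. The algorithm repeatedly cuts the network at a bond of smallest rank and compresses one side, which reduces the dimension of the remaining problem. Each intermediate network also supports a hard estimation problem, whose risk equals the cost of the next cut.

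Earlier polynomial-time methods attain the parametric risk on a given tree when the target is incoherent or has sufficiently large singular values. See \cite{ZX,XYZ} for the Tucker format and \cite{CLX,ZZZW} for tensor trains. The bias--variance bound of \cite{Kumar} for Tucker denoising requires a singular gap. Such conditions can fail for an arbitrary target, so they do not give an inequality like \eqref{eq:MN}. Recent results on agnostic learning of tree networks \cite{CC} and on recovering their topology \cite{Cohen} use copies of a quantum state, a different kind of data.

The closest algorithmic work is that of Montanari and Sun \cite{MS}. They showed that the column space of an incoherent $p\times q$ matrix of rank $r$, $p\le q$, can be estimated from about $r\sqrt{pq}$ entries. They deduced that about $rp^{k/2}$ entries suffice for symmetric tensors of order $k$, and suspected that this is optimal in polynomial time. Our basic step is a version of their column space estimate for arbitrary targets. Successive compression is classical in numerical tensor calculus \cite{VVM,Nouy}. The link between tensor completion and XOR problems is due to Barak and Moitra \cite{BM}, and Zhang and Xia \cite{ZX} proved a conditional lower bound for tensor SVD. The new points here are the matching dependence on the tree and on every rank, the selection among all trees, and the resulting nonparametric rates.

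Section~\ref{sec:networks} defines the models and their computational dimension. Section~\ref{sec:subspaces} gives two results on subspace estimation, from which Section~\ref{sec:upper} derives the risk bounds and the oracle inequality. Section~\ref{sec:lower} establishes their optimality, and Section~\ref{sec:rates} treats approximation classes. The longer proofs are in the appendices. Throughout, $n\ge3$, and $c_0$ denotes an absolute constant that may change between occurrences.

\section{Tree tensor networks}\label{sec:networks}

\subsection{Feature spaces and model classes}

Let $D=\{1,\dots,d\}$, $d\ge2$, and let $\mu=\mu_1\otimes\dots\otimes\mu_d$. For each $\nu\in D$, let $V_\nu\subset L^2_{\mu_\nu}$ have dimension $N_\nu\ge2$ and a known orthonormal basis. We write
\[
V_A=\bigotimes_{\nu\in A}V_\nu,\qquad V=V_D,\qquad N=\dim V .
\]
The orthogonal projection onto a subspace $U$ is $P_U$. For $A\subset D$, $\rank_A(f)$ is the least number of products $g(x_A)g'(x_{A^c})$ with sum $f$.

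A \emph{dimension tree} $T$ has root $D$ and leaves $\{\nu\}$, and each interior node is partitioned by its two or more children. Thus $|T|\le2d-1$. A model $m=(V,T,r)$ defines the class
\[
M_m=\{f\in V:\ \rank_A(f)\le r_A\text{ for all }A\in T\setminus\{D\}\}.
\]
The edge between a node $A$ and its parent is a \emph{bond}, of size $r_A\ge1$. Each leaf $\{\nu\}$ also carries a dangling edge, or \emph{leg}, of size $N_\nu$. We write $r_e$ for the size of an edge $e$ of either kind. The number of parameters is
\[
C_m=\sum_{A\in T}\ \prod_{e\text{ incident to }A}r_e .
\]

The model is \emph{admissible} if, at both endpoints of each bond, the size of the bond is at most the product of the other incident sizes. The ranks of any $f\in M_m$ are bounded by these products. Lowering an offending size therefore leaves $M_m$ unchanged and decreases $C_m$. From now on, all models are admissible.

\subsection{Computational dimension of a tensor network}

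Let $S$ be a nonempty connected set of nodes. Its boundary $\partial S$ consists of the legs attached to $S$ and the bonds with exactly one endpoint in $S$. For $e\in\partial S$, let $A_e$ be the set of variables reached from $S$ through $e$. These sets partition $D$.

\begin{definition}
Let $N_S=\prod_{e\in\partial S}r_e$. Let $\rho_S$ be the smallest size of a bond with both endpoints in $S$, with the convention $\rho_S=\sqrt{N_S}$ if $S$ is a single node. The computational dimension of $m$ is
\[
K_m=\max_S\ \rho_S\sqrt{N_S}.
\]
\end{definition}

\begin{lemma}\label{lem:K}
For every $S$ we have $\rho_S^2\le N_S\le N$. Moreover,
\[
\max\{C_m/|T|,\ \sqrt N\}\le K_m\le\min\{N,\ \sqrt{C_mN}\}.
\]
\end{lemma}
\begin{proof}
Adding a neighbouring node to $S$ replaces one factor of $N_S$ by the product of the other sizes at that node. By admissibility, $N_S$ increases with $S$, up to $N_T=N$. Admissibility also gives $\rho_S^2\le N_{\{A\}}$ for some $A\in S$. Hence $\rho_S^2\le\min\{N_S,C_m\}$, and the upper bounds follow. The lower bounds come from single nodes and from $S=T$.
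\end{proof}

\begin{example}[Tucker format]
If all leaves are children of the root, $N_\nu=p$ and $r_1\le\dots\le r_d$, then
\[
K_m=\max\Big\{r_1\cdots r_d,\ \ pr_d,\ \ \max_{j\le d}\,r_j\sqrt{r_1\cdots r_{j-1}\,p^{d-j+1}}\Big\}.
\]
For $d=3$ and $r=(p^{1/4},p^{3/4},p^{3/4})$, this gives $K_m=p^{15/8}$. In comparison, $C_m$ and $r_1\sqrt N$ are of order $p^{7/4}$, while $r_3\sqrt N=p^{9/4}$. The maximum is attained by the root together with two of its three leaves.
\end{example}

\section{Estimation of subspaces}\label{sec:subspaces}

The sample will be divided into \emph{blocks} of $h$ observations, and $\ell\ge1$ is a confidence parameter. If $(\phi_j)$ is an orthonormal basis of $U\subset V$, the \emph{empirical projection} on $U$ is
\[
\hat a=\sum_j\Big(\frac1h\sum_{i=1}^hY_i\phi_j(X_i)\Big)\phi_j .
\]
It has mean $P_Uf^\star$. Since $|Y|\le1$, its covariance operator is at most $I/h$, so that
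\begin{equation}\label{eq:proj}
\E\|\hat a-f^\star\|^2\le\|f^\star-P_Uf^\star\|^2+\frac{\dim U}{h}.
\end{equation}
The first result compresses the smaller factor of a tensor product.

\begin{proposition}[Compression]\label{prop:pca}
Let $U\subset V_A$ and $W\subset V_{A^c}$ have dimensions $p\le q$. From two blocks, one can compute subspaces $U_k\subset U$ of dimension $\min\{k,p\}$, $k\ge1$, with the following property. With probability at least $1-6qe^{-\ell}$, for all $k$ and all $g\in V$ with $\rank_A(g)\le k$,
\[
\|(P_{U\otimes W}-P_{U_k\otimes W})f^\star\|^2\le3\,\Ec(g)+192\,\ell\,\frac{k\sqrt{pq}}{h}.
\]
\end{proposition}

The bound does not involve uniform norms of the elements of $U$ or $W$. This allows us to iterate it, since an estimated subspace may contain sharply localized functions. The second result measures what a subspace misses.

\begin{proposition}[Validation]\label{prop:val}
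Let $U\subset V$ and $\lambda=\|(P_V-P_U)f^\star\|^2$. If $h\ge18\ell$, one can compute from one block a number $\hat\lambda$ such that, with probability at least $1-e^{-\ell}$,
\[
|\hat\lambda-\lambda|\le\frac\lambda2+216\,\ell\,\frac{\sqrt N}{h}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:subspaces}. The computations consist of feature evaluations, comparisons, matrix products and spectral decompositions, and their cost is polynomial in $h$ and $N$. No spectral gap is used, so inverse polynomial backward error suffices in the decompositions.

\section{Risk bounds and model selection in polynomial time}\label{sec:upper}

All our estimators are clipped to $[-1,1]$. This does not increase the excess risk, and bounds it by $4$. The estimators need not belong to a model class. When $K_m>n$ the bounds below are trivial. By Lemma~\ref{lem:K}, we may therefore restrict attention to feature spaces with
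\begin{equation}\label{eq:size}
2^d\le N\le n^2 .
\end{equation}

\subsection{Risk bound for a given tensor network}

\begin{theorem}\label{th:fixed}
For every model $m$, there is an estimator, computable in time polynomial in $n$, such that
\[
\E\,\Ec(\hat f)\le6d\,\Ec_m+c_0d^2\,\frac{K_m\log n}{n}.
\]
\end{theorem}
\begin{proof}
Take $h=\lfloor n/(4d)\rfloor$ and $\ell=4\log n$. If $h=0$, return zero. We maintain a connected set $S$ and subspaces $U_e\subset V_{A_e}$ with $\dim U_e\le r_e$, for $e\in\partial S$. Initially $S=T$ and these subspaces are the $V_\nu$.

If $|S|\ge2$, choose a bond $b$ inside $S$ of size $\rho_S$. It splits $\bigotimes_{e\in\partial S}U_e$ as $U\otimes W$, where we name the factors so that $\dim U\le\dim W$. Apply Proposition~\ref{prop:pca} to two new blocks, with $k=r_b$, and attach the resulting subspace of $U$ to $b$. Replace $S$ by its part on the side of $W$.

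The new product space is contained in the old one, and $\dim U\dim W\le N_S$. By Pythagoras, its squared distance to $f^\star$ is larger by at most $3\Ec_m+192\ell K_m/h$. The initial squared distance is at most $\Ec_m$. After at most $2d-2$ steps, $S$ is a single node and the product space has dimension at most $K_m$. Return the clipped empirical projection on it, computed from a new block. The probability that some step fails is at most $12d/n^2$, and \eqref{eq:proj} concludes the proof.
\end{proof}

\subsection{Oracle inequality over all trees}

Let $\mathcal V$ be a list of at most $n$ feature spaces satisfying \eqref{eq:size}. They may use different decompositions of $X$ into independent variables, and $d$ now denotes the largest number of variables. Let $\mathcal M$ contain all models with $V\in\mathcal V$, with trees of any arity and arbitrary ranks.

When $d$ is of order $\log n$, as it is for tensorized functions, the number of trees is superpolynomial. The number of groups of variables is still at most $n^2$. We therefore keep one subspace for each group, and improve all these subspaces together over $t$ rounds.

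Fix an integer $t\ge1$, and set $h=\lfloor n/(3t+2)\rfloor$ and $\ell=6\log n$. If $h<18\ell$, return zero. Otherwise, run the following procedure for each $V\in\mathcal V$ and each $\eta\in\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. Put $\eta_j=(7d)^j\eta$, and start from $U^0_A=V_A$ for every nonempty $A\subset D$. Round $j=1,\dots,t$ uses three new blocks.
\begin{enumerate}
\item For each $A$, let $W_A$ be a product $\bigotimes_{B\in\pi}U^{j-1}_B$ of least dimension over all partitions $\pi$ of $A$.
\item For each $A\ne D$ with $\dim W_A\le\dim W_{A^c}$, apply Proposition~\ref{prop:pca} to $(W_A,W_{A^c})$, using the first two blocks. Call the resulting subspaces of $W_A$ the candidates for $A$.
\item For each candidate $U$ for $A$, apply Proposition~\ref{prop:val} to $U\otimes V_{A^c}$, using the third block. Accept $U$ if $\hat\lambda\le2(d+1)\eta_{j-1}$. Let $U_A^j$ have least dimension among $U_A^{j-1}$ and the accepted candidates for $A$.
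\end{enumerate}
After round $t$, perform step 1 once more and compute the clipped empirical projection on $W_D$ from a new block. This gives one predictor for each pair $(V,\eta)$. The estimator $\hat f$ is the one with least empirical risk on the last block.

Step 1 is a dynamic program over pairs of disjoint subsets of $D$, of which there are at most $3^d\le n^4$. The whole procedure thus runs in polynomial time, with an absolute exponent.

\begin{theorem}\label{th:oracle}
Let $\sigma=1$ if $t\ge2d$, and $\sigma=n^{1/t}$ otherwise. Then
\[
\E\,\Ec(\hat f)\le c_0(7d)^{t+1}\inf_{m\in\mathcal M}\Big\{\Ec_m+\sigma t\,\frac{K_m\log n}{n}\Big\}.
\]
In particular, the choice $t=\lceil\sqrt{\log n}\rceil$ gives, uniformly in $f^\star$ and $\mathcal V$,
\begin{equation}\label{eq:oracle}
\E\,\Ec(\hat f)\le n^{o(1)}\inf_{m\in\mathcal M}\Big\{\Ec_m+\frac{K_m}{n}\Big\}.
\end{equation}
\end{theorem}

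The proof is in Appendix~\ref{app:oracle}. For bounded $d$, the choice $t=2d$ loses a constant factor on $\Ec_m$ and a factor of order $\log n$ on $K_m/n$.

\section{Lower bounds for efficient estimators}\label{sec:lower}

\subsection{The hardness assumption}

A \emph{sign product} on $[p]^k$, where $[p]=\{1,\dots,p\}$, is a function
\[
\chi(\xi)=u_1(\xi_1)\cdots u_k(\xi_k),\qquad u_1,\dots,u_k:[p]\to\{-1,1\}.
\]
It is \emph{random} if the $kp$ signs are independent and uniform. In the noisy XOR problem, one observes $2n$ pairs $(\xi^{(i)},y_i)$, with independent uniform points $\xi^{(i)}\in[p]^k$ and conditionally independent signs $y_i$. Under the null hypothesis $y_i$ has mean zero. Under the alternative it has mean $\theta\chi(\xi^{(i)})$, for one hidden random sign product $\chi$. The conjectured threshold for polynomial time is $n\theta^2\asymp p^{k/2}$. We only use hardness a factor $p$ below it:
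\begin{equation}\label{eq:theta}
2n\theta^2=p^{k/2-1}.
\end{equation}

\begin{assumption}[Noisy XOR]\label{ass:xor}
Fix $k\ge5$. Along any sequence with $p\to\infty$, $p^{k/2}\le n\le p^{O(1)}$ and \eqref{eq:theta}, no family of randomized Boolean circuits of polynomial size distinguishes the two hypotheses with both error probabilities tending to zero.
\end{assumption}

This is a nonuniform version of the conjecture discussed by Bresler and Harbuzova \cite[Section 2.1]{BH}, which interpolates between sparse noisy parity and tensor PCA. Their formulation uses a single sign vector. It reduces to the one above by dividing the coordinates into $k$ groups and keeping the equations that meet every group. The range $n\ge p^k$ corresponds to tensor PCA: a Gaussian entry can be split into independent noisier copies, whose signs serve as repeated observations.

We say that a sequence of estimators is \emph{efficient} in either of two cases.
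\begin{itemize}
\item Assumption~\ref{ass:xor} holds, and $\hat f(x)$ is computed from the sample and $x$ by a randomized Boolean circuit of size $n^{O(1)}$.
\item For each fixed design, random seed and point $x$, the value $\hat f(x)$ is a polynomial in $(Y_1,\dots,Y_n)$, with a common bound $n^{o(1)}$ on the degree.
\end{itemize}
The second case involves no conjecture and no limit on computation. We do not claim that the estimators of Section~\ref{sec:upper} have low degree. In all lower bounds, $Y$ is a sign with conditional mean $f^\star(X)$.

\subsection{Sums of sign products}

One sign product accounts for a risk of about $p^{k/2}/n$. The next result shows that this risk adds up over many products. Suppose that $X$ consists of independent uniform bits and that $p$ is a power of two. Read a point of $[p]^k$ from $k$ disjoint \emph{words} of $\log_2p$ bits each. With $\theta$ as in \eqref{eq:theta}, let $\Hc_\rho$ be the set of functions
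\[
f=\frac\theta2\sum_{j=1}^{\rho'}\chi_j,\qquad 0\le\rho'\le\rho,
\]
where the $\chi_j$ are sign products, such that $\|f\|_\infty\le1$ and $\|f\|^2\le2\rho\theta^2$.

\begin{proposition}\label{prop:sum}
Fix $k\ge5$. Let $p\to\infty$, $1\le\rho\le p^{k/2-2}$ and $\rho p^{k/2}\le n\le p^{O(1)}$. For every efficient sequence of estimators there is $c>0$ such that, for large $n$,
\[
\sup_{f^\star\in\Hc_\rho}\E\,\Ec(\hat f)\ge c\,\frac{\rho\,p^{k/2-1}}{n}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:sum}, adds $\rho-1$ known products to the hidden one. An estimator that sees only their sum must recover each of them equally well.

\subsection{Optimality of the computational dimension}

We take $X_\nu$ uniform on $\{0,1\}^{\log_2N_\nu}$ and $V=L^2_\mu$. This is noisy tensor completion, or equivalently regression with step function features.

\begin{theorem}\label{th:lower}
Let $m=m_n$ be any sequence of models whose edge sizes are powers of two, with $K_m\le n$. Suppose that, for some $\gamma>0$, either
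\begin{enumerate}
\item[(i)] $d$ is bounded and $K_m\ge n^\gamma$, or
\item[(ii)] $d$ is arbitrary and $K_m\ge n^\gamma\sqrt N$.
\end{enumerate}
Then, for every $\delta>0$, every efficient sequence of estimators satisfies, for large $n$,
\[
\sup_{f^\star\in M_m,\ \|f^\star\|_\infty\le1}\E\,\Ec(\hat f)\ge n^{-\delta}\,\frac{K_m}{n}.
\]
\end{theorem}
\begin{proof}
Choose $S$ with $K_m=\rho_S\sqrt{N_S}$. We embed a class $\Hc_\rho$ in $M_m$.

\emph{Choice of bits.} We assign $\log_2r_e$ input bits to every edge $e$ that is not a bond inside $S$, working from the legs towards $S$. A leg receives all bits of its variable. A bond receives any $\log_2r_e$ of the bits assigned to the other edges at its endpoint farther from $S$. Admissibility guarantees that there are enough of them. Retain the $\log_2N_S$ bits assigned to $\partial S$.

For a bond $e$ not inside $S$, the retained bits beyond $e$ are among those assigned to $e$. Hence every function of the retained bits has rank at most $r_e$ across $e$. Only the bonds inside $S$ remain to be checked.

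\emph{Choice of words.} Let $a$ be a bound on $d$ in case (i), and $a=1$ in case (ii). Put $p=2^{\lfloor\omega\log_2n\rfloor}$, where
\[
0<\omega<\min\Big\{\frac{\gamma}{a+5},\ \frac{\delta}{2a+3}\Big\}.
\]
In case (i), divide the bits of each boundary edge into words of length $\log_2p$ and discard the remainders. No word is split by a bond inside $S$, so a sign product has rank one across such a bond.

In case (ii), list the retained bits in a depth-first order of the leaves, divide the list into consecutive words and discard the remainder. Each node of $T$ corresponds to an interval of this list. A bond therefore splits at most two words, and a sign product has rank at most $p^2$ across it.

In both cases the number $k$ of words satisfies $N_Sp^{-a}\le p^k\le N_S$. Lemma~\ref{lem:K} gives $n^\gamma\le K_m\le N_S\le n^2$. Thus $k\ge5$ and $k$ is bounded. By considering finitely many subsequences, we may assume that $k$ is constant.

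\emph{Number of products.} Set $\rho=\max\{1,\lfloor\rho_Sp^{-a-2}\rfloor\}$, so that $\rho\le\rho_S$. In case (ii) we have $\rho_S\ge K_m/\sqrt N\ge n^\gamma\ge p^3$, and hence $\rho p^2\le\rho_S$. All bonds inside $S$ have size at least $\rho_S$, so $\Hc_\rho\subset M_m$ in both cases. From $\rho_S\le\sqrt{N_S}\le p^{(k+a)/2}$ we get $\rho\le p^{k/2-2}$. Finally,
\[
\tfrac12K_m\,p^{-2a-2}\le\rho p^{k/2}\le K_m\le n .
\]
Proposition~\ref{prop:sum} bounds the risk below by a constant times $K_mp^{-2a-3}/n$. The choice of $\omega$ concludes the proof.
\end{proof}

Together with Theorem~\ref{th:fixed}, this identifies the polynomial-time minimax risk of each of these models as $K_m/n^{1+o(1)}$, under Assumption~\ref{ass:xor}. By \eqref{eq:oracle}, it is attained without knowledge of the tree or of the ranks.

\begin{remark}
We always have $K_m\ge\sqrt N$. For growing $d$, the theorem thus omits only the boundary regime $K_m=n^{o(1)}\sqrt N$, where we make no optimality claim. This regime includes binary trees with binary variables and bounded ranks, which have only $O(\log n)$ parameters.
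\end{remark}

\section{Rates for approximation classes}\label{sec:rates}

\subsection{Tensorized functions}

Let $X$ be uniform on $[0,1)^{d_0}$, with $d_0$ fixed. At resolution $L\ge2$, take as variables the first $L$ binary digits of each coordinate. The feature space $\mathbf V_L$ consists of the step functions on $N_L=2^{d_0L}$ equal cubes. This is the tensorization of \cite{AN,MN} in base two and degree zero.

We consider three families $\Phi=(\Phi_c)_{c\ge1}$. Each $\Phi_c$ contains zero and allows every resolution.
\begin{itemize}
\item $\Phi_c^{\mathcal F}$: networks with at most $c$ parameters, on a prescribed linear tree at each resolution.
\item $\Phi_c^{\star}$: networks with at most $c$ parameters, on arbitrary trees.
\item $\Phi_c^{\mathcal S}$: networks with at most $c$ nonzero parameters, on the prescribed linear trees.
\end{itemize}
For $0<s<\alpha$, let $\mathcal A^{\alpha,s}(\Phi)$ be the set of functions with $\|f\|_\infty\le1$ such that, for the $L^2$ distance,
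\[
\operatorname{dist}(f,\Phi_c)\le c^{-\alpha}\quad(c\ge1),\qquad
\operatorname{dist}(f,\mathbf V_L)\le N_L^{-s}\quad(L\ge2).
\]
The first condition defines the approximation classes for which \cite[Section 6.3]{MN} gives the rate $n^{-2\alpha/(2\alpha+1)}$, up to logarithms. The second is classical smoothness. For $sd_0<1$ it holds on a ball of the Besov space $B^{sd_0}_\infty(L^2)$, and it gives linear projection the rate $n^{-2s/(2s+1)}$.

\subsection{Optimal rates in polynomial time}

\begin{theorem}\label{th:rates}
Define $\beta$ by
\[
\frac1\beta=\frac1{2s}+a,\qquad
a=\begin{cases}\dfrac1{2\alpha}&\text{for }\Phi^{\mathcal F}\text{ and }\Phi^\star,\\[2ex]
\min\Big\{\dfrac1\alpha,\dfrac1{2s}\Big\}&\text{for }\Phi^{\mathcal S}.\end{cases}
\]
One polynomial-time estimator, independent of $\alpha$, $s$ and $\Phi$, satisfies
\[
\sup_{f^\star\in\mathcal A^{\alpha,s}(\Phi)}\E\,\Ec(\hat f)\le n^{-\frac{2\beta}{2\beta+1}+o(1)}.
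\]
For every efficient sequence of estimators, this supremum is at least $n^{-\frac{2\beta}{2\beta+1}-o(1)}$.
\end{theorem}
\begin{proof}
Put $\epsilon=n^{-\beta/(2\beta+1)}$, so that $n\epsilon^2=\epsilon^{-1/\beta}$. Note that $a\le1/(2s)$.

\emph{Upper bound.} Use \eqref{eq:oracle} with all spaces $\mathbf V_L$ of dimension at most $n^2$. Choose $c\asymp\epsilon^{-1/\alpha}$ and $N_L\asymp\epsilon^{-1/s}$. This is allowed, because $\epsilon^{-1/s}\le(n\epsilon^2)^2=o(n^2)$. Take $g\in\Phi_c$ with $\|f^\star-g\|\lesssim\epsilon$. Then $g_L=P_{\mathbf V_L}g$ also satisfies $\|f^\star-g_L\|\lesssim\epsilon$.

If $g$ has resolution at most $L$, then $g_L=g$ and we keep its tree. Otherwise $g_L$ is obtained by averaging over the finer digits, which increases no rank. Intersect the nodes of the tree of $g$ with the set of remaining digits. The distinct nonempty intersections form a dimension tree, which is linear if the original one is. The tensor at each new node is no larger than the tensor at the lowest original node with that intersection.

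For full networks, $g_L$ thus belongs to a model with $C_m\le c$. For sparse networks, every rank of $g$ on its tree is at most $c$, because each tensor has at most $c$ nonzero slices. The leaf ranks are at most two, so $g_L$ belongs to a model with $C_m\lesssim c^2\log n$. In each case Lemma~\ref{lem:K} gives
\[
K_m\le\min\{N_L,\sqrt{C_mN_L}\}\lesssim\epsilon^{-1/\beta}\sqrt{\log n}=n\epsilon^2\sqrt{\log n}.
\]
The risk is therefore at most $n^{o(1)}\epsilon^2$.

\emph{Lower bound.} Fix $k\ge5$ with $k>3/(as)$. Let $p$ be the largest power of $2^{d_0}$ with $p^k\le\epsilon^{-1/s}$, and define $L$ by $N_L=p^k$. Divide the digits at resolution $L$ into $k$ consecutive words along the linear tree. Put $\rho=\lfloor\epsilon^{-a}p^{-3}\rfloor$. For large $n$,
\[
1\le\rho\le p^{k/2-2},\qquad\rho p^{k/2}\asymp n\epsilon^2p^{-3}\le n,\qquad2\rho\theta^2\asymp\epsilon^2p^{-4}.
\]
A sign product can be evaluated along the tree by storing the digits already read in the current word. This gives a network with ranks at most $p$ and $O(p)$ nonzero entries per tensor. Each $f\in\Hc_\rho$ therefore has a representation with $O(\rho^2p^2\log n)$ parameters, of which $O(\rho p\log n)$ are nonzero. By the definition of $a$, the count relevant to $\Phi$ is $o(\epsilon^{-1/\alpha})$.

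It follows that $\operatorname{dist}(f,\Phi_c)=0$ for $c\ge\epsilon^{-1/\alpha}$. For smaller $c$, the distance is at most $\|f\|\le\epsilon\le c^{-\alpha}$. Likewise, $f\in\mathbf V_L$ and $\|f\|\le\epsilon\le N_L^{-s}$ give the smoothness condition. Hence $\Hc_\rho\subset\mathcal A^{\alpha,s}(\Phi)$. Proposition~\ref{prop:sum} bounds the risk below by a constant times $\epsilon^{2+4/(sk)}$, and $k$ is arbitrarily large.
\end{proof}

\subsection{What can be learned beyond smoothness}

For full networks, $s<\beta<\min\{\alpha,2s\}$. Network structure thus always improves on the linear rate in polynomial time, but it can at most double the smoothness exponent. Allowing arbitrary trees enlarges the class and leaves the exponent unchanged. For sparse networks with $\alpha\le2s$ we have $\beta=s$, so linear projection is already optimal among efficient estimators on the whole class.

Letting $s$ tend to zero shows that no efficient estimator has a polynomial rate uniformly over the bounded functions with $\operatorname{dist}(f,\Phi^{\mathcal F}_c)\le c^{-\alpha}$, however large $\alpha$ is. Some control of the resolution is necessary for efficient learning from random samples.

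\appendix

\section{Proofs of Section~\ref{sec:subspaces}}\label{app:subspaces}

For matrices, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm of vectors. We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} in the following form. Let $Z_i$ be independent centred $p\times q$ matrices with $\|Z_i\|\le b$, and suppose that $\|\sum_i\E Z_iZ_i^T\|$ and $\|\sum_i\E Z_i^TZ_i\|$ are at most $v$. Then $\|\sum_iZ_i\|\le\sqrt{2v\ell}+2b\ell/3$ with probability at least $1-(p+q)e^{-\ell}$.

\subsection{Proof of Proposition~\ref{prop:pca}}

Let $u(x_A)\in\mathbb R^p$ and $w(x_{A^c})\in\mathbb R^q$ list orthonormal bases of $U$ and $W$. The coefficient matrix of $P_{U\otimes W}f^\star$ is $M=\E(Yuw^T)$. Put $G=MM^T$ and $\tau=\ell\sqrt{pq}/h$. Then $\ell p/h\le\tau\le\ell q/h$.

\emph{Truncated averages.} As in robust estimation of matrix means \cite{Minsker}, we limit the influence of large summands. Let $\Omega=\{|u|^2|w|^2\le pq/\tau\}$, and compute from the first block
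\[
\hat M=\frac1h\sum_iY_i\,\mathbf 1_\Omega(X_i)\,u(X_i)w(X_i)^T .
\]
The vectors $u$ and $w$ are independent, so $\mu(\Omega^c)\le\tau$ by Markov's inequality. The bias $M-\E\hat M$ is the coefficient matrix of $f^\star\mathbf 1_{\Omega^c}$, and has norm at most $\sqrt\tau$ by Bessel's inequality.

Let $\Pi$ be a fixed orthogonal projection of rank $q'$ in $\mathbb R^q$. Independence gives
\[
\E(Y^2|\Pi w|^2uu^T)\preceq q'I,\qquad\E(Y^2|u|^2\,\Pi ww^T\Pi)\preceq pI .
\]
Apply Bernstein's inequality to $(\hat M-\E\hat M)\Pi$, with $v=\max\{p,q'\}/h$ and $b=2\sqrt{pq/\tau}/h=2\sqrt\tau/\ell$. With probability at least $1-2qe^{-\ell}$,
\[
\|(\hat M-M)\Pi\|\le\sqrt{2\ell\max\{p,q'\}/h}+\tfrac73\sqrt\tau .
\]
We use this for the identity and for the projection $\Pi_0$ onto the row space of $M$, which has rank at most $p$. Writing $F=\hat M-M$, we obtain
\begin{equation}\label{eq:F}
\|F\|\le4\sqrt{\ell q/h},\qquad\|F\Pi_0\|\le4\sqrt\tau .
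\end{equation}

\emph{Estimation of $G$.} Choose a $q\times p$ matrix $Q$ with orthonormal columns whose range contains the row space of $\hat M$. Given the first block, $Q^Tw$ is an orthonormal family of $p$ functions. Apply the same construction to $(u,Q^Tw)$ on the second block, with $p$ in place of $q$. With probability at least $1-2pe^{-\ell}$, the result is
\begin{equation}\label{eq:F'}
\tilde M=MQ+F',\qquad\|F'\|\le4\sqrt{\ell p/h}.
\end{equation}
Let $\hat G$ be the symmetric part of $\tilde MQ^T\hat M^T$. Since $QQ^T\hat M^T=\hat M^T$,
\[
\tilde MQ^T\hat M^T-G=M\Pi_0F^T+F'Q^T\hat M^T .
\]
For a unit vector $z$, put $x=|M^Tz|$. By \eqref{eq:F} and \eqref{eq:F'},
\[
|z^T(\hat G-G)z|\le4\sqrt\tau\,x+4\sqrt{\ell p/h}\,\big(x+4\sqrt{\ell q/h}\big)\le8\sqrt\tau\,x+16\tau\le\frac{x^2}2+48\tau .
\]
Thus, with probability at least $1-6qe^{-\ell}$,
\begin{equation}\label{eq:G}
\tfrac12G-48\tau I\preceq\hat G\preceq\tfrac32G+48\tau I .
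\end{equation}

\emph{Eigenspaces.} For $k>p$ take $U_k=U$. For $k\le p$, let $P$ and $P^*$ project onto $k$ leading eigenvectors of $\hat G$ and of $G$, and let $U_k$ correspond to $P$. Let $R$ project onto the sum of their ranges. Both $R-P$ and $R-P^*$ are projections of rank at most $k$, and $\tr(P\hat G)\ge\tr(P^*\hat G)$. Hence \eqref{eq:G} gives
\begin{align*}
\tr((R-P)G)&\le2\tr((R-P)\hat G)+96k\tau\\
&\le2\tr((R-P^*)\hat G)+96k\tau\le3\tr((R-P^*)G)+192k\tau .
\end{align*}
Adding $\tr((I-R)G)\ge0$ yields
\[
\tr((I-P)G)\le3\tr((I-P^*)G)+192k\tau .
\]
The left side is the quantity to be bounded. The trace on the right is the squared Frobenius distance from $M$ to the matrices of rank at most $k$. The coefficient matrix of $P_{U\otimes W}g$ is such a matrix, so this trace is at most $\Ec(g)$.\qed

\subsection{Proof of Proposition~\ref{prop:val}}

Let $J=\lceil8\ell\rceil$, and form $2J$ disjoint groups of $h'=\lfloor h/(2J)\rfloor\ge h/(36\ell)$ observations. Let $\hat a_j$ be the empirical projection on $V$ from group $j$, and put
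\[
Z_j=\langle(P_V-P_U)\hat a_{2j-1},\hat a_{2j}\rangle,\qquad1\le j\le J .
\]
These variables are independent, with mean $\lambda$. The covariance bound for the $\hat a_j$ gives $\operatorname{Var}Z_j\le2\lambda/h'+N/h'^2$. By Chebyshev's inequality, with probability at least $3/4$,
\[
|Z_j-\lambda|\le2\sqrt{2\lambda/h'}+2\sqrt N/h'\le\lambda/2+6\sqrt N/h' .
\]
By Hoeffding's inequality, a median $\hat\lambda$ of the $Z_j$ violates this bound with probability at most $e^{-J/8}\le e^{-\ell}$.\qed

\section{Proof of Theorem~\ref{th:oracle}}\label{app:oracle}

Fix $m=(V,T,r)$ and put
\[
\eta^*=3\Ec_m+216\,\ell\sigma K_m/h .
\]
If $h=0$ or $\eta^*>1$, the bound for this model is trivial. Otherwise $K_m\le n$ and $h\ge18\ell$, and the grid contains some $\eta\in[\eta^*,2\eta^*]$. We analyse the run for $(V,\eta)$.

Each application of Proposition~\ref{prop:pca} or~\ref{prop:val} uses observations independent of its input subspaces. In each round there are at most $n^2$ sets $A$, with at most $n$ distinct candidates each. All the conclusions therefore hold outside an event of probability at most $7tn^4e^{-\ell}=7t/n^2$. We work outside this event.

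\emph{Control of the error.} For $U\subset V_A$, let $\lambda(U)=\|(P_V-P_{U\otimes V_{A^c}})f^\star\|^2$. Commuting orthogonal projections satisfy $I-\prod_iP_i\preceq\sum_i(I-P_i)$. Hence, for subspaces on disjoint groups of variables,
\begin{equation}\label{eq:sub}
\lambda\Big(\bigotimes_iU_i\Big)\le\sum_i\lambda(U_i).
\end{equation}
Since $\sqrt N\le K_m$, every validation satisfies $|\hat\lambda-\lambda|\le\lambda/2+\eta$. This has two consequences in round $j$.
\begin{enumerate}
\item[(a)] Every candidate with $\lambda\le(d+1)\eta_{j-1}$ is accepted.
\item[(b)] Every accepted candidate has $\lambda\le(4d+6)\eta_{j-1}\le\eta_j$.
\end{enumerate}
By (b) and induction, $\lambda(U_A^j)\le\eta_j$ for every $A$, whether or not it is a node of $T$.

\emph{Control of the dimension.} Call a connected set $S\subset T$ \emph{resolved at round $j$} if $\dim U^j_{A_e}\le r_e$ for all $e\in\partial S$. The set $T$ is resolved at round $0$. Dimensions never increase, so a resolved set stays resolved.

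Suppose that $S$ is resolved at round $j-1$ and that $|S|\ge2$. Call a bond $b$ inside $S$ \emph{light} if $r_b\le\sigma\rho_S$. There is at least one. Let $A$ and $A^c$ be the sets of variables on the two sides of a light bond $b$, named so that $\dim W_A\le\dim W_{A^c}$ in round $j$. The partition $(A_e)_{e\in\partial S}$ refines $\{A,A^c\}$. Minimality in step 1 thus gives
\[
r_b\sqrt{\dim W_A\dim W_{A^c}}\le\sigma\rho_S\sqrt{N_S}\le\sigma K_m .
\]
Let $U$ be the candidate for $A$ with index $k=r_b$. Every $g\in M_m$ has $\rank_A(g)\le r_b$. By Pythagoras, Proposition~\ref{prop:pca} and \eqref{eq:sub},
\[
\lambda(U)\le\lambda(U\otimes W_{A^c})\le\lambda(W_A\otimes W_{A^c})+3\Ec_m+192\,\ell\sigma K_m/h\le(d+1)\eta_{j-1}.
\]
By (a), $\dim U_A^j\le r_b$. Orient $b$ from the side of $A$ to the side of $A^c$.

Deleting all light bonds divides $S$ into components, which these bonds join into an oriented tree. A finite oriented tree has a sink, so some component $S'$ has all its incident light bonds pointing towards it. The variables beyond each such bond have just been compressed to the required dimension. The other edges of $\partial S'$ belong to $\partial S$. Hence $S'$ is resolved at round $j$. Moreover $|S'|<|S|$, and either $S'$ is a single node or $\rho_{S'}>\sigma\rho_S$.

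This process reaches a single node within $t$ rounds. If $t\ge2d$, this follows from $|T|\le2d-1$. Otherwise, a set $S$ with at least two nodes after $t$ rounds would have $\rho_S>\sigma^t=n$, contradicting $\rho_S\le K_m\le n$. The final space therefore satisfies
\[
\dim W_D\le K_m,\qquad\lambda(W_D)\le d\eta_t .
\]

\emph{Conclusion.} By \eqref{eq:proj}, the predictor of this run has expected excess risk at most
\[
\Ec_m+d\eta_t+K_m/h+28t/n^2 .
\]
For least-squares selection among $J$ functions with values in $[-1,1]$, on $h$ independent observations, the expected excess risk is at most twice the smallest one plus $c_0(1+\log J)/h$ \cite[Theorem 7.1]{GKKW}. Here $J\le n(\log_2n+2)$ and $h\ge n/(10t)$, which proves the first assertion. The second follows from $d\le2\log_2n$.\qed

\section{Proof of Proposition~\ref{prop:sum}}\label{app:sum}

Let $\Delta^2$ be the supremum in the statement. Suppose that $\Delta^2=o(\rho\theta^2)$ along a subsequence. We construct a statistic for the noisy XOR problem, writing $\E_0$ and $\E_1$ for expectations under the null and the alternative.

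\emph{Construction.} Complete each observed point $\xi^{(i)}$ to a design point $X_i$ with independent bits. Call the hidden product $\chi_\rho$, and draw independent random sign products $\chi_1,\dots,\chi_{\rho-1}$. Put
\[
\psi=\sum_{j<\rho}\chi_j,\qquad f_0=\frac\theta2\psi,\qquad f_1=\frac\theta2(\psi+\chi_\rho).
\]
For $i\ne j$ we have $\E\langle\chi_i,\chi_j\rangle^2=p^{-k}$, and thus
\begin{equation}\label{eq:gram}
\E\sum_{i\ne j}|\langle\chi_i,\chi_j\rangle|\le\rho^2p^{-k/2}\le\rho p^{-2}.
\end{equation}
Let $\mathcal G$ be the event that $\theta\|\psi\|_\infty\le1$ and $\|\psi\|^2\le2\rho$. Since $2\rho\theta^2\le1/p$, Hoeffding's inequality shows that the first condition fails with probability at most $2p^ke^{-p}$. By \eqref{eq:gram}, the second fails with probability at most $p^{-2}$. On $\mathcal G$, both $f_0$ and $f_1$ belong to $\Hc_\rho$, whatever $\chi_\rho$ is.

On $\mathcal G$, draw conditionally independent signs $Y_1,\dots,Y_n$ with means $(y_i+\theta\psi(X_i))/2$. Given the sign products, the pairs $(X_i,Y_i)$ form a regression sample. Its target is $f_0$ under the null and $f_1$ under the alternative. Compute $\hat f$ from this sample and put
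\[
Z=\frac1n\sum_{i=n+1}^{2n}y_i\hat f(X_i).
\]
Outside $\mathcal G$, put $Z=0$.

\emph{Size of the statistic.} Condition on the sign products and on $\hat f$. The mean of $Z$ is zero under the null and $\theta\mathbf 1_{\mathcal G}\langle\chi_\rho,\hat f\rangle$ under the alternative. Under either hypothesis, the expected conditional variance is at most
\[
\frac1n\E\big(\mathbf 1_{\mathcal G}\|\hat f\|^2\big)\le\frac{4\rho\theta^2+2\Delta^2}{n}=o(\theta^4),
\]
because $\rho/(n\theta^2)\le2/p$.

To evaluate the mean, consider an auxiliary experiment. Whenever $f_1\in\Hc_\rho$, run the estimator on a sample with target $f_1$ and put $g=\hat f-f_1$. Otherwise put $g=0$. On $\mathcal G$, this has the same law as our construction under the alternative. The conditional law of $g$ depends on the products only through their sum. Hence all pairs $(\chi_j,g)$ have the same law, and $\E\|g\|^2\le\Delta^2$. Writing $\sum_j|\langle\chi_j,g\rangle|=\langle\sum_j\pm\chi_j,g\rangle$, and using Cauchy--Schwarz and \eqref{eq:gram}, we get
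\[
\E|\langle\chi_\rho,g\rangle|=\frac1\rho\,\E\sum_j|\langle\chi_j,g\rangle|
\le\frac\Delta\rho\Big(\E\sum_{i,j}|\langle\chi_i,\chi_j\rangle|\Big)^{1/2}
\le\Delta\sqrt{2/\rho}=o(\theta).
\]
Also $\E|\langle\chi_\rho,f_1\rangle-\theta/2|\le\theta\rho p^{-k/2}=o(\theta)$. Altogether,
\begin{equation}\label{eq:sep}
\E_0Z^2=o(\theta^4),\qquad\E_1|Z-\theta^2/2|=o(\theta^2).
\end{equation}

\emph{Polynomial-time estimators.} The event $\mathcal G$ can be checked by enumerating $[p]^k$, and the signs $Y_i$ can be generated to any inverse polynomial accuracy. Thus the test $Z>\theta^2/4$ has a circuit of polynomial size. By \eqref{eq:sep}, both of its error probabilities tend to zero. This contradicts Assumption~\ref{ass:xor}.

\emph{Estimators of low degree.} We use the usual likelihood ratio calculation \cite{KWB}; see \cite{Mao} for noisy XOR. Suppose that $\hat f$ has degree less than $q=n^{o(1)}$. Since the $Y_i$ are signs, we may take it multilinear. Let $\bar Z$ be the average of $Z$ over all the auxiliary randomness, given the XOR sample. The conditional mean of $Y_i$ is affine in $y_i$, so $\bar Z$ has degree at most $q$ in $(y_i)$.

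The likelihood ratio of the XOR sample is $\mathcal L=\E_\chi\prod_{i\le2n}(1+\theta y_i\chi(\xi^{(i)}))$. Let $\mathcal L_q$ be its part of degree at most $q$ in $(y_i)$. For independent random sign products, $\langle\chi,\chi'\rangle$ is a product of $k$ independent averages of $p$ uniform signs. Hence $\E\langle\chi,\chi'\rangle^j\le(q/p)^{jk/2}$ for $j\le q$. By orthogonality of the monomials in $(y_i)$ and by \eqref{eq:theta},
\[
\E_0\mathcal L_q^2=\sum_{j\le q}\binom{2n}{j}\theta^{2j}\,\E\langle\chi,\chi'\rangle^j\le\exp\big(q^{k/2}/p\big)=O(1).
\]
Therefore $\E_1Z=\E_0(\mathcal L_q\bar Z)=O\big((\E_0Z^2)^{1/2}\big)=o(\theta^2)$. This contradicts \eqref{eq:sep}.\qed

\end{document}
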